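# Sums of complex Wishart matrices with determinantal eigenvalue statistics for all degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar found a determinantal joint eigenvalue density for the sum of two complex Wishart matrices when one covariance matrix is a multiple of the identity. He asked about arbitrary covariances and about more summands. We consider any number of independent summands with positive definite covariance matrices, not assumed to commute. We prove that the eigenvalues form a determinantal point process for all degrees of freedom if and only if the covariance matrices are *nested*, an explicit combinatorial condition, or their inverses differ by multiples of the identity. In the nested case, which contains Kumar's, we give the normalized joint density, the marginal density and the correlation kernel. For all other covariances and every $R$, the joint density is not a sum of $R$ products of one-variable functions, except possibly when the degrees of freedom lie on an algebraic hypersurface depending on $R$ and the covariances.

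## I. Introduction

The Wishart distribution [1] describes the scatter matrix of a Gaussian sample. Pooling samples from different populations leads to sums of Wishart matrices with unequal covariances [2], and so does collecting signals from several groups of transmitters [3]. The eigenvalues of a single complex Wishart matrix form a determinantal point process for every covariance. For sums, this structure has been found only in special cases.

Kumar [4] treated two summands, one of them with covariance proportional to the identity. He obtained the joint eigenvalue density as a Vandermonde determinant times a determinant of confluent hypergeometric functions, and deduced the marginal density. He left open whether a compact form exists for two arbitrary covariances, and whether some structure governs sums of more than two matrices.

The correlation functions in Kumar's case were computed in [5,6]. For general covariances, Akemann, Checinski and Kieburg [6] expressed the generating function of the resolvents as a supermatrix integral. Any number of summands with scalar covariances was treated in [7]. Kuijlaars [8] and Kuijlaars and Román [9] showed that polynomial ensembles are preserved on adding a white Gaussian row, column or Wishart matrix. A different determinantal family, with entry variances $1/(\pi_i+\hat\pi_j)$, is due to Borodin and Péché [10]; see also [11,12]. These works do not decide which covariances give a determinantal process.

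Here we determine all covariance matrices for which, as in [4], the eigenvalues are determinantal for all degrees of freedom. The dimension and the number of summands are arbitrary. Exactly two families occur: that of Borodin and Péché, and a nested family containing the cases of [4,7]. That the nested family gives polynomial ensembles can be seen by iterating Corollaries 5.3 and 5.4 of [8]. We give a derivation which also produces the normalization and an explicit biorthogonal system. Our main contribution is the converse: outside these two families the eigenvalues are not determinantal, except possibly for degrees of freedom on an algebraic hypersurface.

## II. Distribution of the sum of several complex Wishart matrices

Let $\Sigma_1,\dots,\Sigma_r$ be positive definite $n\times n$ matrices and put $Q_j=\Sigma_j^{-1}$. Let $A_j$ be independent complex $n\times n_j$ matrices with densities proportional to $e^{-\operatorname{tr}A_j^\dagger Q_jA_j}$. We study
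$$
H=\sum_{j=1}^r A_jA_j^\dagger=XX^\dagger,\qquad X=(A_1,\dots,A_r).\tag{1}
$$
We call $\mathbf n=(n_1,\dots,n_r)$ *admissible* if the $n_j$ are positive integers and $N=\sum_j n_j\ge n$. We write $\Delta(\lambda)=\prod_{i<l}(\lambda_l-\lambda_i)$, and $\propto$ means equality up to a nonzero constant.

For admissible $\mathbf n$, the singular value decomposition $X=U\Lambda^{1/2}V$ gives the symmetric joint density of the eigenvalues,
$$
P(\lambda)\propto\Delta(\lambda)^2\prod_i\lambda_i^{N-n}\,F(\lambda),\qquad
F(\lambda)=\iint e^{-\sum_j\operatorname{tr}A_j^\dagger Q_jA_j}\,dU\,dV.\tag{2}
$$
Here $U$ is Haar unitary and $V$ consists of $n$ rows of an $N\times N$ Haar unitary. On the positive orthant $F$ is positive and decays exponentially. The exponent is a quadratic form in the $\sqrt{\lambda_i}$, and the average is even in each of them. Hence $F$ is entire of exponential type.

We use the spherical transform, as in [9]. For $K=\operatorname{diag}(k_1,\dots,k_n)$ and any *real* $\mathbf n$, define
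$$
\Phi(k)=\Delta(k)\int\prod_j\det(1+\Sigma_jUKU^\dagger)^{-n_j}\,dU,\qquad \Psi(k)=\Delta(-\partial_k)\Phi(k).\tag{3}
$$
Both functions are analytic near $[0,\infty)^n$.

For nonnegative integers $n_j$, the integrand equals $\mathbb E\,e^{-\operatorname{tr}UKU^\dagger H}$. The Harish-Chandra–Itzykson–Zuber (HCIZ) formula [13] reads
$$
\int e^{-\operatorname{tr}UKU^\dagger H}dU\propto\frac{\det[e^{-k_i\lambda_l}]}{\Delta(k)\Delta(\lambda)}.
$$
It gives
$$
\Psi(k)\propto\mathbb E\sum_{\omega\in S_n}e^{-\sum_ik_i\lambda_{\omega(i)}},\tag{4}
$$
where repeated eigenvalues are covered by continuity. For admissible $\mathbf n$, the functions $\Psi$ and $\Phi$ are thus proportional to the Laplace transforms of $P$ and $P/\Delta$, respectively.

## III. Statistics of eigenvalues

The eigenvalues are *determinantal* if, for some measurable kernel $\mathcal K$ and every $m\ge1$, the $m$-point correlation function equals $\det[\mathcal K(\lambda_i,\lambda_l)]_{i,l=1}^m$ almost everywhere. This holds for biorthogonal ensembles, $P\propto\det[f_i(\lambda_l)]\det[g_i(\lambda_l)]$ [14]. If one of the two determinants is $\Delta(\lambda)$, then $P$ is a *polynomial ensemble*.

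When the $Q_j$ commute, we diagonalize them, $Q_j=\operatorname{diag}(q_{1j},\dots,q_{nj})$, and call the $n\times r$ array $(q_{ij})$ their *table*. We say that the covariances are

- *nested* if they commute and their table can be emptied by deleting, one at a time, a row or a column whose remaining entries are all equal;
- *additive* if all differences $Q_j-Q_{j'}$ are multiples of the identity.

For example, $\operatorname{diag}(1,2,3)$, $\operatorname{diag}(4,2,3)$ and $\operatorname{diag}(5,5,3)$ are nested, although none of them is scalar.

### A. Nested covariances

Reversing the deletions, we build $X$ in $n+N$ steps, each adding one row or one column. The entries created at step $m$ are independent with a common variance $\sigma_m$. If no entry is created, $\sigma_m>0$ is arbitrary. Let the $i$th row be added at step $m_i$, and put $\nu_i=m_i-2i+1$.

We define operators on functions of one variable $k$. For a column step, let
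$$
T_mf=\frac{f}{1+\sigma_mk},\qquad D_mf=(1+\sigma_mk)f.
$$
For the row step $m=m_i$, let
$$
T_mf=(1+\sigma_mk)^{-\nu_i}\int_0^k(1+\sigma_mu)^{\nu_i-1}f(u)\,du,\qquad D_mf=(1+\sigma_mk)f'+\nu_i\sigma_mf.
$$
In both cases $D_mT_m=1$. Set
$$
f_i=T_{n+N}\cdots T_{m_i+1}(1+\sigma_{m_i}k)^{-\nu_i},\qquad
\pi_i(\lambda)=\big[D_{m_i+1}\cdots D_{n+N}\,e^{-k\lambda}\big]_{k=0}.\tag{5}
$$

We follow $\Phi$ through the construction. After the first row it equals $(1+\sigma_{m_1}k_1)^{-\nu_1}$. A column step multiplies it by $\prod_l(1+\sigma_mk_l)^{-1}$.

Now add row $i\ge2$, with variance $\sigma$, when $m_i-i$ columns are present. Each column then has a covariance of the form $\Sigma'\oplus\sigma$. Put $B=UKU^\dagger$ and $Y=(1+\sigma B)^{-1}$. Write the upper left corner of $Y$ of size $i-1$ as $Y'=(1+\sigma B')^{-1}$. Schur complements give
$$
\det\big(1+(\Sigma'\oplus\sigma)B\big)=\det(1+\Sigma'B')\,\frac{\det Y'}{\det Y}.
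$$
The law of $Y'$ is unitarily invariant. By Baryshnikov's theorem [15, Proposition 4.2], its ordered eigenvalues $y'$ interlace the eigenvalues $y$ of $Y$ and have density $(i-1)!\,\Delta(y')/\Delta(y)$. Substituting $y_l'=1/(1+\sigma k_l')$, we find
$$
\Phi_{\rm new}(k)\propto\prod_{l=1}^i(1+\sigma k_l)^{-\nu_i}\int_{k_1<k_1'<k_2<\dots<k_i}\Phi_{\rm old}(k')\prod_{l=1}^{i-1}(1+\sigma k_l')^{\nu_i-1}\,dk'.
$$
The integral of a determinant over this region is the determinant of the antiderivatives, bordered by a row of ones. A row step therefore applies $T_{m_i}$ to the old functions and adjoins $(1+\sigma k)^{-\nu_i}$. By induction,
$$
\Phi(k)\propto\det[f_i(k_l)]_{i,l=1}^n.\tag{6}
$$

Since $\Phi\not\equiv0$, each $f_i$ is a linear combination of sections $\Phi(\,\cdot\,,k_2,\dots,k_n)$ with $k_2,\dots,k_n$ large. By Eq. (2), $f_i$ is the Laplace transform of an entire function $w_i$ of exponential type that decays exponentially on $(0,\infty)$. Thus $f_i$ continues analytically to a neighbourhood of infinity, and
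$$
w_i(\lambda)=\frac1{2\pi\mathrm i}\oint e^{k\lambda}f_i(k)\,dk,\tag{7}
$$
where the contour is a large circle. Eq. (6) now says that $P\propto\Delta(\lambda)\det[w_i(\lambda_l)]$.

Next,
$$
\int_0^\infty\pi_iw_l\,d\lambda=[D_{m_i+1}\cdots D_{n+N}f_l](0)=\delta_{il}.
$$
Indeed, for $l=i$ the bracket is $(1+\sigma_{m_i}k)^{-\nu_i}$. For $l<i$ it lies in the range of $T_{m_i}$, so it vanishes at $0$. For $l>i$ it vanishes because $D_{m_l}(1+\sigma_{m_l}k)^{-\nu_l}=0$.

Finally, the polynomial $\pi_i$ has leading term $(-\lambda)^{n-i}$, so $\det[\pi_i(\lambda_l)]=\Delta(\lambda)$. Biorthogonality then fixes the normalization and the kernel [14], and we have proved the following.

**Theorem 1.** *For nested covariances and every admissible $\mathbf n$, the joint density, the correlation kernel and the marginal density are*
$$
P(\lambda)=\frac{\Delta(\lambda)}{n!}\det[w_i(\lambda_l)],\qquad
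\mathcal K(\lambda,\mu)=\sum_{i=1}^n\pi_i(\lambda)w_i(\mu),\qquad
p(\lambda)=\frac1n\mathcal K(\lambda,\lambda),\tag{8}
$$
*with $\pi_i$ and $w_i$ given by Eqs. (5) and (7).*

No limiting procedure is needed when variances coincide.

As an example, take two summands with $n_A,n_B\ge n$ and
$$
\Sigma_A=\operatorname{diag}(\sigma,\dots,\sigma,b_{h+1},\dots,b_n),\qquad\Sigma_B=\operatorname{diag}(b_1,\dots,b_n),
$$
where $b_1,\dots,b_h$ are distinct. The first $h$ rows form the ensemble of [4]. For each later row, $D_m$ maps the Laplace transform of $\lambda^{\nu_i-1}v$ to that of $-\lambda^{\nu_i}(\sigma_mv'+v)$. Inverting this operation is a convolution on $[0,\lambda]$ with $e_i(\lambda)=e^{-\lambda/b_i}$. Hence $P\propto\Delta(\lambda)\prod_l\lambda_l^{N-n}\det[v_i(\lambda_l)]$, with
$$
v_i=\begin{cases}e_n*\cdots*e_{h+1}*\big[e^{-\lambda/\sigma}\,{}_1F_1\big(n_B-h+1;N-h+1;(\sigma^{-1}-b_i^{-1})\lambda\big)\big],&i\le h,\\ e_n*\cdots*e_i,&i>h.\end{cases}
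$$
Kumar's density is the case $h=n$.

### B. Additive covariances

This is the ensemble of [10,12], and we recall the calculation. Let $Q_j=Q_1+\tau_j1_n$ and $\Xi=\bigoplus_j\tau_j1_{n_j}$. Then
$$
F=\int e^{-\operatorname{tr}Q_1U\Lambda U^\dagger}dU\int e^{-\operatorname{tr}\Xi V^\dagger\Lambda V}dV.
$$
Apply the HCIZ formula to both factors, in the second with $N-n$ eigenvalues equal to zero. The denominators cancel the prefactor in Eq. (2), leaving
$$
P\propto\det[\phi_i(\lambda_l)]\det[\psi_i(\lambda_l)].\tag{9}
$$
The $\phi_i$ are a basis of the solutions of $\det(Q_1+\partial_\lambda)\phi=0$. The $\psi_i$ are a basis of those solutions of $\det(\Xi+\partial_\lambda)\psi=0$ that are $O(\lambda^{N-n})$ at $0$.

### C. All other covariances

The *rank* of a function of $n$ variables is the least number of products $u(\lambda_1)v(\lambda_2,\dots,\lambda_n)$ whose sum equals it. A product of two $n\times n$ determinants, as in Eq. (9), has rank at most $n^2$.

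The same bound holds for $P$ whenever the eigenvalues are determinantal, whatever the kernel. To see this, note that $P>0$ almost everywhere. For almost every choice of $n+2$ points, the matrix $[\mathcal K(\lambda_i,\lambda_l)]$ therefore has nonzero principal minors of order $n$, while those of orders $n+1$ and $n+2$ vanish.

Suppose this matrix had rank $n+1$. Its adjugate would be $uv^T$, with nonzero right and left null vectors satisfying $u_iv_i=0$ for all $i$. One of $u,v$ would have two zero entries, which would make a principal submatrix of order $n$ singular. So the matrix has rank $n$.

By Fubini's theorem we can fix $n$ points $y$ such that $\mathcal K(s,t)=\mathcal K(s,y)\mathcal K(y,y)^{-1}\mathcal K(y,t)$ for almost every $(s,t)$, and also for almost every $s=t$. Thus $P\propto\det\mathcal K(\lambda,y)\det\mathcal K(y,\lambda)$, which has rank at most $n^2$.

Call a set of vectors $\mathbf n$ *thin* if a nonzero polynomial vanishes on it. A thin set contains only $O(L^{r-1})$ points of $\{1,\dots,L\}^r$. Our main result is the following.

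**Theorem 2.** *Let $\Sigma_1,\dots,\Sigma_r$ be positive definite $n\times n$ matrices.*

1. *If they are nested or additive, the eigenvalues of $H$ are determinantal for every admissible $\mathbf n$.*
2. *If they are neither, then for every $R$ the admissible $\mathbf n$ for which $P$ has rank at most $R$ form a thin set. In particular, those for which the eigenvalues are determinantal form a thin set.*
3. *If they are not nested, the admissible $\mathbf n$ for which $P$ is a polynomial ensemble form a thin set.*

Part 1 follows from Eqs. (8) and (9). Parts 2 and 3 are proved in the Appendix.

A table with two columns is nested exactly when one column is constant on the rows where the two columns differ. Consequently, the eigenvalues of $AA^\dagger+BB^\dagger$ are determinantal for all $n_A,n_B\ge n$ if and only if, for some real $\sigma$, one of the following holds:
$$
(\Sigma_A-\sigma1_n)(\Sigma_A-\Sigma_B)=0,\qquad(\Sigma_B-\sigma1_n)(\Sigma_A-\Sigma_B)=0,\qquad\Sigma_A^{-1}-\Sigma_B^{-1}=\sigma1_n.\tag{10}
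$$
Each of the first two equations forces $\Sigma_A$ and $\Sigma_B$ to commute, as one sees by taking adjoints.

## IV. Summary and Discussion

We have identified all covariance matrices for which a sum of independent complex Wishart matrices has determinantal eigenvalues for all degrees of freedom. Kumar's form of the joint density extends exactly to the nested covariances, where Eq. (8) gives all correlation functions. Allowing an arbitrary kernel adds only the ensemble of Borodin and Péché. Allowing a bounded number of products of one-variable functions adds nothing further.

We have not shown that the thin sets in Theorem 2 are empty, so coincidences at special degrees of freedom remain possible. The theorem also does not exclude exact formulas for particular observables, such as those in [6,16].

## Appendix

We prove parts 2 and 3 of Theorem 2. Assume that $P$ has rank at most $R$ on a set of admissible $\mathbf n$ that is not thin. We show that the covariances are nested or additive.

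### 1. Extension to real degrees of freedom

A function $f(s,t)$, where $t$ may be a vector, has rank at most $R$ if and only if all minors $\det[f(s_a,t_b)]_{a,b=0}^R$ vanish. The bound therefore survives pointwise limits and analytic continuation. For an analytic function it is equivalent to the same bound on the rank of the matrix of Taylor coefficients.

In a shortest representation, the factors are linear combinations of sections of $f$. This has the following consequence.

(∗) *A rational function of two variables with finite rank has poles only on lines $s=\text{const}$ or $t=\text{const}$.*

On our set of $\mathbf n$, the Laplace transform $\Psi$ has rank at most $R$. By Eq. (3), its Taylor coefficients at $0$ are polynomials in $\mathbf n$. The minors of order $R+1$ of the coefficient matrix vanish on a set that is not thin, so they vanish identically. Hence **$\Psi$ has rank at most $R$ for every real $\mathbf n$.**

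In particular, we may discard summands by setting $n_j=0$. By symmetry, any $k_i$ may serve as the first variable. The same argument passes a rank bound from $P/\Delta$ to $\Phi$.

### 2. The covariances commute

Take $\mathbf n=Mx$, with positive integers $x_j$ and a large integer $M$. Let $\mathcal U$ be the span of the sections $\Psi(\,\cdot\,,k_2,\dots,k_n)$. It has dimension at most $R$ and consists of Laplace transforms of integrable functions. By symmetry $\Psi\in\mathcal U^{\otimes n}$. So $P$ is a sum of at most $R^n$ products of integrable one-variable functions.

Let $\theta$ lie in a gap of the spectrum of $\bar\Sigma=\sum_jx_j\Sigma_j$. Let $\Pi$ be the spectral projection of $\bar\Sigma$ above $\theta$, and let $h$ be its rank. Denote by $Y_+$ the sum of the $h$ largest eigenvalues of $H$, and by $Y_-$ the sum of the others. Let $\Omega$ be the event that exactly $h$ eigenvalues exceed $M\theta$. Then $\mathbb E[e^{\mathrm isY_++\mathrm itY_-}1_\Omega]$ has rank at most $R^n$ in $(s,t)$.

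The matrix $H$ is a sum of $M$ independent identically distributed matrices with mean $\bar\Sigma$, so $\Pr(\Omega)\to1$. The two eigenvalue sums are smooth functions near $\bar\Sigma$, with gradients $\Pi$ and $1-\Pi$. By the central limit theorem, after centering and division by $\sqrt M$, the pair $(Y_+,Y_-)$ converges to a Gaussian pair with cross covariance
$$
\gamma=\sum_jx_j\operatorname{tr}\big(\Pi\Sigma_j(1-\Pi)\Sigma_j\big)=\sum_jx_j\|\Pi\Sigma_j(1-\Pi)\|_F^2.
$$
The limiting characteristic function has finite rank. It equals $e^{-\gamma st}$ times nonvanishing one-variable factors, so $\gamma=0$.

Thus each $\Sigma_j$ commutes with every such $\Pi$, and hence with $\bar\Sigma$. Varying $x$ shows that the $\Sigma_j$ commute. From now on we work with their table.

### 3. Expansion for large degrees of freedom

For $x\in\mathbb R^r$, put $\chi_{ij}=1/(q_{ij}+k_i)$ and
$$
\ell_i=\sum_jx_j\chi_{ij},\qquad G_{il}=\sum_jx_j\chi_{ij}\chi_{lj},\qquad J_{il}=\sum_jx_j(q_{ij}-q_{lj})\chi_{ij}\chi_{lj}.
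$$
These satisfy
$$
\ell_l-\ell_i=J_{il}+(k_i-k_l)G_{il}.\tag{A1}
$$
Let $\mathcal E$ be the set of pairs $i<l$ whose rows in the table differ. Let $\Delta_0$ be the product of those factors of $\Delta$ that belong to pairs outside $\mathcal E$.

For $\mathbf n=Mx$, the integrand in Eq. (3) is $e^{-MS(B)}$, where $B=UKU^\dagger$ and $S(B)=\sum_jx_j\log\det(1+\Sigma_jB)$. The function $S$ is invariant under the group $\mathcal L$ of unitaries that mix only equal rows.

Let the $k_i$ be positive and distinct. Near the $\mathcal L$-orbit of $K$, we use $\mathcal L$ to bring $B$ to the form $\operatorname{diag}(\beta)+Z$. Here the only nonzero entries of $Z$ are $z_{il}=\bar z_{li}$ with $(i,l)\in\mathcal E$. Since $B$ has eigenvalues $k_i$, perturbation theory gives
$$
\beta_i=k_i-\sum_{l\neq i}\frac{|z_{il}|^2}{k_i-k_l}-\sum_{l,m\ne i}\frac{z_{il}z_{lm}z_{mi}}{(k_i-k_l)(k_i-k_m)}+O(|z|^4).
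$$
Expanding the logarithms and using (A1), we obtain $S=S(K)+\sum_{d\ge2}S_d(z)$, with $S_d$ homogeneous of degree $d$ and
$$
S_2=\sum_{\mathcal E}\frac{J_{il}}{k_i-k_l}|z_{il}|^2,\qquad S_3=\sum_{i<l<m}2g_{ilm}\operatorname{Re}(z_{il}z_{lm}z_{mi}).
$$
The cubic coefficients are
$$
g_{ilm}=\sum_jx_j\chi_{ij}\chi_{lj}\chi_{mj}-\frac1{k_i-k_m}\left(\frac{\ell_i-\ell_l}{k_i-k_l}-\frac{\ell_l-\ell_m}{k_l-k_m}\right).\tag{A2}
$$

Apply Weyl's integration formula once to $B$ and once to its diagonal blocks. For $\mathcal L$-invariant integrands, this turns $dU$ into a constant multiple of
$$
\frac{\Delta_0(k)^2}{\Delta(k)^2}\,\mathcal A(z)\,dz,\qquad\mathcal A=\frac{\Delta_0(\beta)^2}{\Delta_0(k)^2}\det\frac{\partial\beta}{\partial k},\qquad \mathcal A(0)=1.
$$
The Taylor coefficients in $z$ of $\mathcal A$ and of the $S_d$ are polynomial in $x$ and rational in $k$. Their poles lie only at $k_i=k_l$ and $k_i=-q_{ij}$.

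On a nonempty open set of $(x,k)$, the $\mathcal L$-orbit of $K$ is the set of minima of $S$, and $S_2$ is positive definite. To see this, choose $x>0$ such that different rows give different eigenvalues of $\bar\Sigma$. Choose a positive diagonal $K^0$ with distinct entries, ordered oppositely to those of $\bar\Sigma$. On the unitary orbit of $K^0$, the function $\operatorname{tr}\bar\Sigma B$ is minimal exactly on the $\mathcal L$-orbit of $K^0$, with positive normal Hessian. It is the $C^2$ limit of $\eta^{-1}S(\eta B)$ as $\eta\to0$, and that $\mathcal L$-orbit is critical for every $\eta$. The claim follows near $K=\eta K^0$ for small $\eta>0$.

On this open set, Laplace's method [17, Section 7.7] gives a full asymptotic expansion in $\epsilon=1/M$, which may be differentiated in $k$. Remove a constant depending on $M$ and the factor $\prod_{i,j}(1+k_i/q_{ij})^{-Mx_j}$; neither affects the rank. The expansions of $\Phi$ and $\Psi$ become
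$$
\hat\Phi=\frac{\Delta_0(k)}{\prod_{\mathcal E}J_{il}}\Big\langle\mathcal A(\sqrt\epsilon z)\exp\Big(-\sum_{d\ge3}\epsilon^{d/2-1}S_d(z)\Big)\Big\rangle,\qquad\hat\Psi=\Delta(\ell-\epsilon\partial_k)\hat\Phi.\tag{A3}
$$
The brackets denote the termwise Wick average over independent circular complex Gaussians with $\langle|z_{il}|^2\rangle=(k_i-k_l)/J_{il}$.

These are formal power series in $\epsilon$ whose coefficients are rational in $(x,k)$. By Step 1, the minors of $\hat\Psi$ of order $R+1$ vanish on an open set, coefficient by coefficient. By rationality, **they vanish identically**, including for $x$ of mixed signs. The same holds for $\hat\Phi$ if $\Phi$ has rank at most $R$ for all $\mathbf n$.

### 4. Two rows containing a proper square

A $2\times2$ subtable is a *proper square* if none of its rows or columns is constant.

*Claim. If rows $i,l$ contain a proper square, then $q_{ij}-q_{lj}$ is independent of $j$.*

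The leading coefficient of $\hat\Psi$ is $\Delta(\ell)\Delta_0(k)/\prod_{\mathcal E}J$. By (A1), its factors that depend on both $k_i$ and $k_l$ combine to
$$
1+(k_i-k_l)\,G_{il}/J_{il}.\tag{A4}
$$
So (A4) has finite rank for every $x$ with $J_{il}\not\equiv0$.

Fix positive $k_i\ne k_l$, and let $j,j'$ be the columns of the square. Choose $x^0$ supported on $j,j'$ so that the two terms of $J_{il}$ equal $1$ and $-1$. Then
$$
J_{il}=0,\qquad\partial_{k_i}J_{il}=\chi_{ij'}-\chi_{ij}\ne0,\qquad\partial_{k_l}J_{il}=\chi_{lj'}-\chi_{lj}\ne0.
$$
Let $x$ be any point near $x^0$ in the hyperplane $J_{il}=0$. The zero curve of $J_{il}$ passes through $(k_i,k_l)$ and is neither horizontal nor vertical there. By (∗), $G_{il}=0$ at this point. The linear forms $J_{il}$ and $G_{il}$ in $x$ are therefore proportional, which proves the claim.

For $\hat\Phi$, the factor (A4) is replaced by $1/J_{il}$, whose pole cannot cancel. Thus a uniform rank bound for $\Phi$ excludes proper squares altogether.

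### 5. Two columns containing a proper square

*Claim. If columns $j,j'$ contain a proper square, then $q_{ij'}-q_{ij}$ is independent of $i$.*

Write the rows of these two columns as $(a_i,b_i)$, and put $d_i=b_i-a_i$. By Step 4, the two rows of a proper square have a common difference $d\ne0$. Relabel so that $a_1<a_2$ are the two smallest values of $a_i$ among the rows with $d_i=d$.

Again by Step 4, a row with $d_i\notin\{0,d\}$ shares a coordinate with each of rows 1 and 2. It is therefore $(a_1,b_2)$ or $(a_2,b_1)$, and these two have different differences. So two distinct rows can have the same nonzero difference only if that difference is $d$.

Set $n_j=n_{j'}=1$ and all other degrees of freedom to zero. The spectrum of $H$ consists of $n-2$ zeros and the eigenvalues of $X^\dagger X$. The latter is a sum of $n$ Wishart matrices of size two, each with one degree of freedom and covariance $\operatorname{diag}(a_i,b_i)^{-1}$.

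Let $\Psi_2(s,t)$ be the function $\Psi$ of this $2\times2$ model. By Eq. (4), it differs from a multiple of $\Psi(s,t,0,\dots,0)$ by one-variable functions. Hence it has finite rank.

Put $s=\tau+\delta$ and $t=\tau-\delta$. The diagonal entries of $U\operatorname{diag}(s,t)U^\dagger$ are $\tau\pm y$, with $y$ uniform between $-\delta$ and $\delta$. Eq. (3) gives
$$
\Psi_2\propto\partial_\delta\int_{-\delta}^\delta W\,dy,\qquad W=\prod_iL_i^{-1},\qquad L_i=(a_i+\tau)(b_i+\tau)-\delta^2+d_iy.
$$
Furthermore,
$$
\partial_\delta W=2\delta\Big(-\frac{\partial_yW}{d}+W\Theta\Big),\qquad\Theta=\sum_{i:\,d_i\ne d}\frac{1-d_i/d}{L_i}.
$$
At $y=\delta$ and $y=-\delta$, the factor $L_i$ equals $(a_i+s)(b_i+t)$ and $(a_i+t)(b_i+s)$, respectively. All boundary terms thus have finite rank, and therefore so does
$$
(s-t)\int_{-\delta}^\delta W\Theta\,dy=(\text{rational function})+(s-t)\sum_\alpha\rho_\alpha\log\frac{(a_\alpha+s)(b_\alpha+t)}{(a_\alpha+t)(b_\alpha+s)}.
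$$
Here $\alpha$ runs over the distinct rows with $d_\alpha\ne0$, and $\rho_\alpha(s,t)$ is the residue of $W\Theta$ at
$$
y_\alpha=\big[\delta^2-(a_\alpha+\tau)(b_\alpha+\tau)\big]/d_\alpha.
$$
Continue $s$ once around $-a_1$ and subtract the original function. We conclude that the rational function
$$
(s-t)\Big(\sum_{a_\alpha=a_1}\rho_\alpha-\sum_{b_\alpha=a_1}\rho_\alpha\Big)\tag{A5}
$$
has finite rank.

Consider the line $\Gamma$ given by $s+t+a_1+a_2+d=0$, on which $\tau$ is fixed. Suppose $y_\alpha\equiv y_{\alpha'}$ on $\Gamma$ with $\alpha\neq\alpha'$. The coefficients of $\delta^2$ force $d_\alpha=d_{\alpha'}$, so both equal $d$. In that case
$$
y_\alpha-y_{\alpha'}=-(a_\alpha-a_{\alpha'})(s+t+a_\alpha+a_{\alpha'}+d)/d.
$$
By the choice of $a_1,a_2$, the only poles that collide along $\Gamma$ are therefore $y_1$ and $y_2$. At a generic point of $\Gamma$, the sum $\rho_1+\rho_2$ and all other $\rho_\alpha$ are regular. In the bracket of (A5), $\rho_1$ has coefficient $1$ and $\rho_2$ has coefficient $0$ or $-1$. So (∗) forces $\rho_1$ to be regular there as well.

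Let rows 1 and 2 have multiplicities $\mu_1$ and $\mu_2$. The most singular term of $\rho_1$ along $\Gamma$ is $\Theta(y_1)(y_1-y_2)^{1-\mu_1-\mu_2}$ times a generically nonzero regular factor. Hence $\Theta(y_1)\equiv0$ on $\Gamma$.

On the other hand, as $\delta\to\infty$ along $\Gamma$, we have $L_i(y_1)=-(1-d_i/d)\delta^2+O(1)$. Therefore
$$
\delta^2\,\Theta(y_1)\to-\#\{i:d_i\ne d\}.
$$
It follows that all $d_i$ equal $d$, which proves the claim.

Now suppose that the table has a proper square, in rows $i,l$ and columns $j,j'$. By Step 4, these two rows differ by a nonzero constant. Every other column then forms a proper square in these rows with $j$ or with $j'$. By the claim, **the covariances are additive.**

### 6. Tables without proper squares

It remains to treat tables without a proper square. We show that such a table is either nested or contains, after reordering rows and columns, the cyclic table
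$$
\begin{pmatrix}a&a&c\\a&b&b\\c&b&c\end{pmatrix},\qquad a,b,c\ \text{distinct}.\tag{A6}
$$
Structure results of this kind are known for edge-coloured graphs without properly coloured cycles [18,19]. We give a direct proof.

If the table is not nested, the deletions stop at a nonempty subtable with no constant row or column. In this subtable, choose a minimal nonempty set $I$ of rows on which no column is constant. Clearly $|I|\ge2$.

If $|I|=2$, any two columns agree in one of these two rows, since there is no proper square. Points of the plane that pairwise share a coordinate all share the same coordinate. One of the two rows would then be constant, so $|I|\ge3$.

By minimality, each $i\in I$ has a column with a constant value $\gamma_i$ on $I\setminus\{i\}$ and a different value $\gamma_i'$ in row $i$. These columns are distinct because $|I|\ge3$. The square on rows $i,l$ and their two columns is not proper, so $\gamma_i'=\gamma_l$ or $\gamma_l'=\gamma_i$.

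In particular the $\gamma_i$ are distinct, and each $i$ has at most one $l$ with $\gamma_i'=\gamma_l$. Hence $\binom{|I|}2\le|I|$. So $|I|=3$ and the three equalities form a cycle, which gives (A6).

### 7. Exclusion of the cyclic table

Suppose that the table has no proper square and contains (A6) in rows and columns $1,2,3$. Discard the other summands. The configuration is symmetric under the simultaneous cycles $1\to2\to3$ of rows and columns and $a\to b\to c$ of values.

For any row $(e_1,e_2,e_3)$, the absence of proper squares gives
$$
e_1\ne e_2\Rightarrow e_2=b,\qquad e_2\ne e_3\Rightarrow e_3=c,\qquad e_3\ne e_1\Rightarrow e_1=a.
$$
Every row is therefore constant, equal to a row of (A6), or equal to $(a,b,c)$.

We look for a point where $J_{12}=J_{23}=J_{31}=0$ but $g_{123}\ne0$. We have
$$
J_{12}=\frac1{b+k_2}\left(\frac{(a-b)x_2}{a+k_1}-\frac{(b-c)x_3}{c+k_1}\right),\tag{A7}
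$$
and $J_{23},J_{31}$ are its cyclic images. All three vanish on the surface
$$
(a+k_1)(b+k_2)(c+k_3)=(c+k_1)(a+k_2)(b+k_3),\tag{A8}
$$
provided we take
$$
x_1=\frac{(a+k_2)(c+k_1)}{c-a},\qquad x_2=\frac{(a+k_1)(b+k_2)}{a-b},\qquad x_3=\frac{(b+k_2)(c+k_1)}{b-c}.
$$
Call a pair $\{i,l\}$ *soft* if $i\in\{1,2,3\}$ and row $l$ equals row $i+1$, with $i+1$ taken cyclically in $\{1,2,3\}$. By (A7), $J_{il}$ then has a simple zero in $k_i$, whatever the value of $k_l$. The only triangle of soft pairs is $\{1,2,3\}$.

Start from the point $k_1=k_2=k_3=u>0$ of (A8). For all but finitely many $u$, the following three properties hold there.

(i) *The numbers $G_{12},G_{23},G_{31}$ are nonzero and distinct.* Direct substitution shows that they equal $\omega+1/(a+u)$, $\omega+1/(b+u)$ and $\omega+1/(c+u)$, where $\omega=\frac1{c-a}+\frac1{a-b}+\frac1{b-c}$.

(ii) *No nonempty subsum of $x_1,x_2,x_3$ vanishes.* The $x_j$ are real and nonzero, and $\sum_j1/x_j=0$. So $x_1+x_2=-x_1x_2/x_3$, similarly for the other pairs, and $(\sum x_j)^2=\sum x_j^2$. Consequently $\ell_l$ is nonconstant in $k_l$ for $l>3$, and $J_{lm}\not\equiv0$ for different rows $l,m>3$.

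(iii) *If $i\le3<l$ and the pair $(i,l)\in\mathcal E$ is not soft, then $J_{il}$ is not identically zero in $k_l$.* By symmetry take $i=1$. For a copy of row 3, this follows from the formula for $J_{31}$. For the row $(a,b,c)$, the sum $J_{1l}$ has a single nonzero term. For a constant row with value $e$,
$$
(e+k_l)J_{1l}=(a-e)\Big(\frac{c+u}{c-a}+\frac{b+u}{a-b}\Big)+(c-e)\frac{b+u}{b-c},
$$
which is a nonzero polynomial in $u$.

Properties (i)–(iii) persist at nearby points of (A8). The normal to (A8) at $(u,u,u)$ is $(1/x_1,1/x_2,1/x_3)$, which has no zero component. We can therefore approach $(u,u,u)$ through points of (A8) with distinct coordinates. At such points, (A1) and (A2) give
$$
\ell_l-\ell_i=(k_i-k_l)G_{il}\ne0\quad(i<l\le3),\qquad g_{123}=\frac{G_{12}-G_{23}}{k_1-k_3}+O(1).
$$
Fix such a point close enough that $g_{123}\ne0$, and fix the corresponding $x$. Then choose $k_4,\dots,k_n>0$ generically. At the resulting point $k^*$ the coordinates are distinct, $\Delta(\ell)\ne0$, and among the pairs in $\mathcal E$ the function $J_{il}$ vanishes exactly for the soft ones.

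In (A3), substitute
$$
k_i=k_i^*+\eta\kappa_i\quad(i\le3),\qquad k_l=k_l^*\quad(l>3),\qquad\epsilon=\eta^3\xi,
$$
and let $\eta\to0$. The variance of a soft $z_{il}$ is asymptotic to a nonzero constant divided by $\eta\kappa_i$. All other variances stay bounded, as do the coefficients of $\mathcal A$ and of the $S_d$.

Consider a term of the Wick average with degree $d_0$ from $\mathcal A$ and factors $S_{d_1},\dots,S_{d_v}$. Its order in $\epsilon$ is $m=d_0/2+\sum_{\alpha=1}^v(d_\alpha/2-1)$. It has $\frac12\sum_{\alpha=0}^vd_\alpha\le3m$ contractions, with equality only if $d_0=0$ and $d_1=\dots=d_v=3$. Hence only cubic factors whose contractions are all soft survive in the limit. These come from the triangle $\{1,2,3\}$.

Each operator $\epsilon\partial_{k_i}$ in $\hat\Psi$ raises the pole order in $\eta$ by at most one and carries a factor $\eta^3$. These operators do not contribute to the limit.

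Let $\mu_i$ be the number of rows equal to row $i+1$, again cyclically. Using $\langle|z|^{2m}\rangle=m!\,\langle|z|^2\rangle^m$ for each of $z_{12},z_{23},z_{31}$, we obtain, coefficient by coefficient in $\xi$,
$$
\prod_{i=1}^3(\eta\kappa_i)^{\mu_i}\;\hat\Psi\;\longrightarrow\;C\sum_{m\ge0}m!\left(\frac{C'\xi}{\kappa_1\kappa_2\kappa_3}\right)^m.
$$
Here $C\neq0$ because $\Delta(\ell)\ne0$, and $C'\ne0$ because $g_{123}\ne0$.

By Step 3, all minors of order $R+1$ of this limit vanish. Take distinct values $s_0,\dots,s_R$ of $1/\kappa_1$ and distinct values $t_0,\dots,t_R$ of $1/(\kappa_2\kappa_3)$. By the Cauchy–Binet formula, the corresponding minor begins with a nonzero multiple of $\xi^{R(R+1)/2}\Delta(s)\Delta(t)$. This is a contradiction.

A table without proper squares is therefore nested. Together with Step 5, this proves part 2.

For part 3, suppose that $P$ is a polynomial ensemble on a set that is not thin. On that set $P$ has rank at most $n^2$ and $P/\Delta$ has rank at most $n$. Step 2 shows that the covariances commute, and the last remark of Step 4 excludes proper squares. Steps 6 and 7 then show that the covariances are nested. ∎
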